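# Cooperative Adversarial Bandits with Polylogarithmic Communication on Any Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ players on a network who face the same $K$-armed bandit for $T$ rounds, with losses chosen by an oblivious adversary. If all observations are pooled at once, the optimal regret of each player is $\widetilde\Theta(\sqrt{(1+K/M)T})$. Known protocols reach this rate by communicating in every round, and they lose a polynomial factor on poorly connected networks. We show that both costs can be avoided. On a network of diameter $D$, our protocol gives every player regret $\widetilde O(\sqrt{(1+K/M)T}+D)$ with high probability, and each edge carries only $O(\log^4(KMT))$ bits during the whole game. For $T\ge K^2$, a variant attains $\widetilde O(\sqrt{(1+K/M)T})$ on every connected network.

## 1 Introduction

In the adversarial multi-armed bandit problem, a player repeatedly pulls one of $K$ arms and sees only the loss of that arm. No statistical assumption is made about the losses. The goal is to do nearly as well as the best fixed arm, and the optimal regret over $T$ rounds is of order $\sqrt{KT}$ [1, 2].

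The cooperative version has $M$ players who face the same losses and can exchange messages over a graph [3, 6]. If every observation reaches every player immediately, each player's regret falls to $\widetilde\Theta(\sqrt{(1+K/M)T})$. We call this the *pooled rate*.

For stochastic losses, cooperation is known to be cheap. The number of messages can be independent of $T$ [21], and the leading term of the regret need not depend on the graph [5]. These results use the fact that an arm which has been shown to be bad stays bad.

Against an adversary, any arm may recover at any time, and the known guarantees are much weaker. The protocols of [4, 6, 22] communicate in every round, and their regret depends on the graph. On a long path, the bound of [6] is $\widetilde O(K^{1/4}\sqrt T)$, while the pooled rate is $\widetilde O(\sqrt T)$. This leaves two questions. How much communication does the pooled rate require? Can it be reached on a poorly connected network at all?

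**Our contribution.** We answer both questions up to logarithmic factors, the second for horizons $T\ge K^2$.

- Our algorithm `mPool` gives every player the pooled rate, plus an additive term proportional to the diameter (Theorem 2). The whole team makes only polylogarithmically many announcements, each of logarithmic length. The total communication is $\widetilde O(M)$ bits, and $\Omega(M)$ is needed to improve on playing alone by more than a constant factor [21].
- On any connected graph, running `mPool` in groups gives every player regret $\widetilde O(\sqrt{(1+K/M)T}+(KT)^{1/3})$ with the same communication (Theorem 3). For $T\ge K^2$ this is the pooled rate. To our knowledge, this was not known even with unlimited communication.

The players share a small pool of arms, and each player monitors its own share of the other arms. An arm is announced only when it crosses a random threshold. We show that many announcements can occur only if switching within the pool beats every fixed arm by a large margin. This negative regret pays for doubling the thresholds, which can happen only $\log_2T$ times.

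### 1.1 Related Works

**Cooperative adversarial bandits.** Awerbuch and Kleinberg [3] introduced collaboration among adversarial bandit players. Cesa-Bianchi, Gentile, Mansour and Minora [6] let observations travel $h$ hops. They bound the average regret by $\widetilde O(\sqrt{(h+1+K\alpha_h/M)T})$, where $\alpha_h$ is the independence number of the $h$-th power of the graph. Bar-On and Mansour [4] bound the regret of a player whose neighbourhood has size $n$ by $\widetilde O(\sqrt{(1+K/n)T})$, and Yi and Vojnović [22] refine such bounds. Lower bounds that count only the observations in a player's neighbourhood do not apply to our protocol, which relays messages over many hops.

**Communication-efficient stochastic bandits.** Wang, Hu, Chen and Wang [21] obtain near-optimal regret with communication independent of $T$. Barnea, Lancewicki and Mansour [5] give individual regret bounds that do not depend on the diameter. Dividing the arms among players who recommend good ones appears in [10, 13]. A common candidate set, which any one player can change on the strength of its private estimates, is used in [8, 9]. We use both devices.

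**Distributed losses and distributed experts.** In another model, each player has its own loss sequence and is judged on the network average. There, Qiu, Zhang and Cesa-Bianchi [20] show that the $\sqrt T$ term must depend on the spectral gap. Theorem 3 shows that common losses behave differently. Kanade, Liu and Radunović [15] study full-information prediction with one active site per round. Their communication is linear in $T$ for a fixed number of sites, but their analysis already uses negative regret to pay for reduced communication.

**Single-player tools.** We use the exponential perturbations of Kalai and Vempala [14]. Inside the pool we use implicit exploration [16] with fixed share [12], a combination analysed by Neu [17]. Small pools of experts, combined with regret guarantees on intervals, are central to the low-memory algorithms of Peng and Zhang [19] and Peng and Rubinstein [18]. Their pools are refreshed continually, whereas we must bound the total number of arms that ever enter.

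## 2 Preliminary

There are $M$ players, $K\ge2$ arms and $T\ge2$ rounds. Before the game, an adversary fixes loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$, each player $p$ pulls an arm $I_t^p$ and observes only $\ell_t(I_t^p)$. There are no collisions. The regret of player $p$ is
$$\mathrm{Reg}_T^p=\sum_{t=1}^T\ell_t(I_t^p)-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i).$$

The players are the vertices of a connected graph. *Time $t$* is the moment just before round $t$. A message sent along an edge at time $t$ arrives by time $t+1$. The players know $K$, $M$ and $T$, and use only private randomness.

Before the game, the players agree on a spanning tree and on an integer $d\ge1$ bounding its diameter. A breadth-first tree has at most twice the diameter of the graph. They also assign each arm to one player, its *owner*, with at most $\lceil K/M\rceil$ arms per player.

**Announcements.** An announcement is a time-stamped message flooded along the tree. It crosses each tree edge once. If it is made at time $t$, all players act on it at time $t+d$.

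The players can also compute the maximum of privately held integers in $d$ rounds, with one message in each direction on each tree edge. A vertex sends its current maximum to a neighbour once it has heard from all its other neighbours.

**Known lower bounds.** Suppose $T\ge K$. Even with free communication, some player has expected regret $\Omega(\sqrt{(1+K/M)T})$ in the worst case. The term $\sqrt T$ is the full-information lower bound [7]. The term $\sqrt{KT/M}$ follows by applying the stochastic construction of [2] to the team's $MT$ pulls.

There is also a constant $c>0$ such that any protocol with expected communication below $cM$ has total regret $\Omega(M\sqrt{KT})$ on some stochastic instance [21, Theorem 2]. Our proofs do not use these lower bounds.

**Parameters.** Fix $\delta\in(0,1)$ and set
$$\Lambda=20+\lceil3\ln(KMT/\delta)\rceil,\qquad m=150\Lambda,\qquad B=4\cdot10^5\Lambda^2,$$
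$$N=\lceil K/M\rceil+B,\qquad q=\frac1{20\Lambda^2N},\qquad \eta=\sqrt{\frac{\Lambda}{BT}},\qquad\lambda=9\sqrt{BT\Lambda},$$
$$\varepsilon=\sqrt{2\Lambda T/q}+\Lambda/q,\qquad R_0=100(8\varepsilon+d+1)+8\lambda .$$
Here $B$ is the capacity of the pool, and $q$ is the largest rate at which a player samples a monitored arm. We have not optimized the constants.

## 3 A Shared Pool of Arms

The algorithm runs in phases. Phase $j=0,1,\dots$ has *scale* $R=2^jR_0$, and we write $H=20\Lambda^2R$. A phase begins with $2d$ set-up rounds, after which it plays rounds $\tau,\dots,\sigma-1$. Nothing except the scale is carried from one phase to the next.

### 3.1 Regret in the Pool to Regret over All Arms

In each phase, the owner of arm $i$ draws independent exponential variables $Z_i$ and $Y_i$ of mean one. For $\tau\le t\le T+1$, define the *score*, the best score and the *gap* by
$$S_t(i)=\sum_{s=\tau}^{t-1}\ell_s(i)-RZ_i,\qquad V_t=\min_iS_t(i),\qquad g_t(i)=S_t(i)-V_t .$$
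An arm with gap zero is a *leader*. Let $v_t=V_{t+1}-V_t\in[0,1]$. Then
$$\ell_t(i)-v_t=g_{t+1}(i)-g_t(i),\tag{1}$$
so a gap changes by at most one per round.

We will keep every arm with gap at most $2R$ in the pool. The next lemma explains why this is enough, however often the leader changes.

**Lemma 1.** *Let $e_\tau,\dots,e_{\sigma-1}$ be real numbers. Suppose that $\sum_{t=a}^{b-1}(e_t-\ell_t(i))\le\lambda$ whenever $\tau\le a<b\le\sigma$ and $g_t(i)\le2R$ for all $a\le t<b$. Then*
$$\sum_{t=a}^{b-1}(e_t-v_t)\le\lambda\qquad\text{for all }\tau\le a\le b\le\sigma .$$

*Proof.* Fix $a$ and use induction on $b$. The case $b=a$ is trivial. For $b>a$, let $i$ be a leader at time $b$. Let $r$ be the smallest time in $[a,b]$ such that the gap of $i$ is at most $2R$ throughout $[r,b]$. Since $g_{b-1}(i)\le1$, we have $r<b$. By the hypothesis and (1),
$$\sum_{t=r}^{b-1}(e_t-v_t)\le\lambda-g_r(i).$$
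If $r=a$, we are done. Otherwise $g_r(i)>2R-1\ge\lambda$, so this sum is negative, and the induction hypothesis bounds the sum over $[a,r)$. $\square$

### 3.2 Watching and Nominating Arms

A player *watches* its own arms and the arms in the pool. It estimates their scores by occasionally *probing* them. An owner *nominates* an arm for the pool when its estimated gap is small.

Probing a bad arm at a fixed rate would cause linear regret. We therefore probe an arm at a rate inversely proportional to the largest gap it has had. The resulting estimate is coarse, which is harmless unless the arm recovers. To measure recovery, define
$$u_t(i)=g_t(i)+H,\qquad U_t(i)=\max_{\tau\le s\le t}u_s(i),$$
$$c_t(i)=\ln\frac{U_t(i)}{u_t(i)},\qquad w_t(i)=\Lambda c_t(i)+Y_i .$$
The owner also nominates arm $i$ when its estimate of $w_t(i)$ reaches $\Lambda+1$. It stops the phase when the estimate reaches $\Lambda+3$. In between, the arm is in the pool, and all players profit from its recovery.

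The quantities $S,V,g,u,U,c,w$ depend only on the losses, $\tau$, $R$ and the perturbations. In particular, they are defined even after the phase has ended. Hats denote a player's estimates of them.

### 3.3 The Algorithm

The pool has $B$ slots. Arms fill the slots in order of admission, with ties broken by index. An empty slot stands for the arm in slot 1. We write $a_t(j)$ for the arm that slot $j$ stands for in round $t$.

A nomination is an announcement containing the arm and its estimated score, rounded to the nearest integer. In each phase, an arm is nominated at most once and causes at most one STOP. If at most $2d$ rounds remain when a phase is due to begin, the players pull arbitrary arms silently until the end.

---

**Algorithm 1: `mPool`, one phase of scale $R$, as run by each player**

*Set-up (rounds $\tau-2d,\dots,\tau-1$, with arbitrary pulls).*

1. Empty the pool and let $\pi_\tau$ be uniform on $[B]$. Watch only the owned arms. For each of them, draw $Z_i,Y_i$ and set $\widehat S_\tau(i)=-RZ_i$.
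2. Compute $z=\max_{i\in[K]}\lfloor Z_i\rfloor$ along the tree. At time $\tau-d$, nominate each owned arm with $Z_i\ge z-3$.

*For $t=\tau,\tau+1,\dots,T$:*

3. Read the announcements made at time $t-d$. If one is a STOP, or if the nominations would bring the pool above $B$ arms, *close* the phase: set $\sigma=t$ and start a phase of scale $2R$. Otherwise admit the nominated arms. Start watching those not yet watched, taking the announced value as $\widehat S_t(i)$.
4. Let $\widehat V_t$ be the minimum of $\widehat S_t$ over the watched arms. For each watched arm, set $\widehat g_t(i)=\widehat S_t(i)-\widehat V_t$ and $\widehat u_t(i)=\widehat g_t(i)+H$. Let $\widehat U_t(i)$ be the largest value of $\widehat u_s(i)$ so far.
5. For each owned arm, set $\widehat w_t(i)=\Lambda\ln(\widehat U_t(i)/\widehat u_t(i))+Y_i$.
   - *Gap rule:* nominate $i$ if $\widehat g_t(i)\le3R$.
   - *Recovery rule:* nominate $i$ if $\widehat w_t(i)\ge\Lambda+1$.
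   - Announce STOP if $\widehat w_t(i)\ge\Lambda+3$.
6. Set $q_t(i)=qH/\widehat U_t(i)$ for watched arms and $q_t(i)=0$ for the others. Let $\alpha_t=1-\sum_iq_t(i)$. Make one random choice: probe arm $i$ with probability $q_t(i)$, or use slot $j$ with probability $\alpha_t\pi_t(j)$. Pull the corresponding arm.
7. For watched arms $i$ and slots $j$, update
$$\widehat S_{t+1}(i)=\widehat S_t(i)+\frac{\ell_t(i)\mathbf 1\{i\text{ probed}\}}{q_t(i)},\qquad\tilde\ell_t(j)=\frac{\ell_t(a_t(j))\mathbf 1\{j\text{ used}\}}{\alpha_t\pi_t(j)+\eta},$$
$$\pi_{t+1}(j)=\Big(1-\frac1T\Big)\frac{\pi_t(j)e^{-\eta\tilde\ell_t(j)}}{\sum_{j'}\pi_t(j')e^{-\eta\tilde\ell_t(j')}}+\frac1{BT}.$$

---

If a phase never closes, we set $\sigma=T+1$. All players read the same announcements, so they agree on the pool and on $\sigma$. A player watches at most $N$ arms in a phase, and $q_t(i)\le q$. Hence $\alpha_t\ge1/2$.

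The algorithm has the following guarantee.

**Theorem 2.** *For every loss sequence, with probability at least $1-\delta$, every player running `mPool` has*
$$\mathrm{Reg}_T^p=O\Big(\Lambda^{5/2}\sqrt{(K/M+\Lambda^2)\,T}+\Lambda d\Big).$$
*On the same event, the team makes $O(\Lambda^2\log T)$ announcements in total, and each tree edge carries $O(\Lambda^3\log T)$ bits. The implied constants are absolute.*

The proof is in Appendices B and C. The bound on bits can be made to hold surely by cutting off transmissions once it is reached, since this changes nothing on the event of the theorem. Taking $\delta=1/T$ gives the same bound on expected regret.

## 4 A Bound That Does Not Depend on the Network

In Theorem 2 the diameter appears only additively. We can remove it by splitting the players into groups of small diameter. The analysis uses the tree only to deliver announcements and the integer $z$ within $d$ rounds. A group may therefore use a tree that passes through other players, who simply relay its messages.

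Root the spanning tree, and let $y_0,y_1,\dots,y_{2M-2}$ be its depth-first tour. The depth of $y_l$ has the same parity as $l$. Every edge is crossed exactly once from odd depth to even depth, at some step $y_{2j-1}\to y_{2j}$. Let $p_j$ be the deeper endpoint of that edge, and let $p_0$ be the root. Then $p_0,\dots,p_{M-1}$ lists every player once.

Set $s=\min\{M,\lceil(KT)^{1/3}\rceil\}$. Cut the list into consecutive groups with between $s$ and $2s-1$ members. Each group divides all $K$ arms among its members and runs its own copy of `mPool`, with $d=4s$ and failure probability $\delta/M$. It communicates on the subtree traced by the tour between the listed visits to its first and last members.

**Theorem 3.** *On every connected graph and for every loss sequence, with probability at least $1-\delta$, every player in the grouped protocol has*
$$\mathrm{Reg}_T^p=O\Big(\Lambda^{5/2}\sqrt{(K/M+\Lambda^2)\,T}+\Lambda^{5/2}(KT)^{1/3}\Big),$$
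*and each edge carries $O(\Lambda^3\log T)$ bits. In particular, for $T\ge K^2$ the regret is $\widetilde O(\sqrt{(1+K/M)T})$.*

*Proof.* For $j\ge1$, player $p_j$ is listed at position $2j-1$ or $2j$ of the tour. So each group's part of the tour has fewer than $4s$ steps, and different groups use disjoint steps. The tour crosses each edge twice, so an edge serves at most two groups.

Apply Theorem 2 to each group and take a union bound. The logarithmic parameter of each group is $O(\Lambda)$. The regret bound follows from
$$\sqrt{KT/s}\le\sqrt{KT/M}+(KT)^{1/3},\qquad 4s\le8(KT)^{1/3}.$$
Finally, $(KT)^{1/3}\le\sqrt T$ when $T\ge K^2$. $\square$

## 5 Conclusions

Players facing a common adversarial bandit can obtain the benefit of pooling all their observations while sending polylogarithmically many bits per edge. For $T\ge K^2$ this holds on every connected network.

The result assumes an oblivious adversary, and a spanning tree and assignment of arms that are agreed in advance. Its logarithmic factors are larger than those of protocols that communicate in every round. We do not know whether the term $(KT)^{1/3}$ is necessary at shorter horizons.

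## Appendix A: Important Lemmas

When we discuss one phase, we condition on the history before its set-up. This fixes $\tau$ and $R$. We write $\mathbb E_t$ for expectation given everything that has happened, at all players, before the random choices of round $t$. This information determines whether $t<\sigma$.

We use the inequalities of Azuma–Hoeffding, Freedman [11] and Chernoff in the following forms.

**Lemma 4.**

1. *For an adapted sequence of at most $T$ variables $X_t\in[0,b]$, each of the two sums $\pm\sum_t(X_t-\mathbb E_tX_t)$ exceeds $b\sqrt{T\Lambda/2}$ with probability at most $e^{-\Lambda}$.*
2. *For at most $T$ martingale differences with $|X_t|\le b$ and $\mathbb E_tX_t^2\le b$, we have $|\sum_tX_t|\le\sqrt{2bT\Lambda}+b\Lambda$ with probability at least $1-2e^{-\Lambda}$.*
3. *A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.*

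The next lemma says that exponential perturbations prevent large near-ties.

**Lemma 5.** *Let $\xi_i=b_i+Z_i$ for $i\in[K]$, where the $b_i$ are fixed and the $Z_i$ are independent exponentials of mean one. With probability at least $1-e^{-\Lambda}$, at most $m$ of the $\xi_i$ are within $5$ of their maximum.*

*Proof.* Assume $K>m$. Condition on the set of indices of the $m$ largest values, and on all the other values. Let $y$ be the largest of those other values. The top $m$ variables are then independent, each conditioned to exceed $y$. By memorylessness, each exceeds $y+5$ with probability at least $e^{-5}$. The conclusion can fail only if none does, which has probability at most $(1-e^{-5})^m\le e^{-\Lambda}$. $\square$

For $x\ge0$, let $A_t(x)$ be the set of arms whose gap is at most $xR$ at some time in $[\tau,t]$. The next lemma says that a constant fraction of the arms that come near the lead come nearer still.

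**Lemma 6.** *Fix $t$. With probability at least $1-e^{-\Lambda}$, either $|A_t(4)|<256\Lambda$ or $|A_t(1)|\ge|A_t(4)|/64$.*

*Proof.* Condition on $A_t(0)=A$ and on $(Z_i)_{i\in A}$. This determines $V_s=\min_{i\in A}S_s(i)$ for $\tau\le s\le t$. The only restriction it places on the other perturbations is
$$Z_i<z_i:=\frac1R\min_{\tau\le s\le t}\Big(\sum_{r=\tau}^{s-1}\ell_r(i)-V_s\Big)\qquad\text{for each }i\notin A.$$
These perturbations therefore remain independent.

The smallest gap of an arm $i\notin A$ during $[\tau,t]$ is $R(z_i-Z_i)$. The variable $z_i-Z_i$ has density proportional to $e^x$ on $(0,z_i)$. Given that it is at most $4$, it is at most $1$ with probability at least $(e-1)/(e^4-1)>1/32$. The arms in $A$ belong to both $A_t(1)$ and $A_t(4)$.

Now condition also on $A_t(4)$. Then $|A_t(1)|$ stochastically dominates a binomial variable with parameters $|A_t(4)|$ and $1/32$. Apply Lemma 4(3). $\square$

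For a given player, let $e_t=\sum_j\pi_t(j)\ell_t(a_t(j))$ be its mean loss when it uses a slot. The following bound adapts the analysis of [17].

**Lemma 7.** *Fix a player. With probability at least $1-(K+2)T^2e^{-\Lambda}$, for all $\tau\le a<b\le\sigma$ and every arm $i$ in the pool in round $a$,*
$$\sum_{t=a}^{b-1}(e_t-\ell_t(i))\le\lambda .$$

*Proof.* All sums over $t$ run over $[a,b)$. Fix a slot $j$. The update rule, together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\ln\frac{\pi_{t+1}(j)}{\pi_t(j)}\ge\ln\Big(1-\frac1T\Big)-\eta\tilde\ell_t(j)+\eta\langle\pi_t,\tilde\ell_t\rangle-\frac{\eta^2}2\langle\pi_t,\tilde\ell_t^2\rangle .$$
We have $\pi_a(j)\ge1/(BT)$, $\;-T\ln(1-1/T)\le2$ and $2+\ln(BT)\le2\Lambda$. Also $\pi_t(j')\tilde\ell_t(j')\le1/\alpha_t\le2$ for every slot $j'$. Summing over $t$ yields
$$\sum_t\langle\pi_t,\tilde\ell_t\rangle\le\sum_t\tilde\ell_t(j)+\frac{2\Lambda}\eta+\sum_t\eta\|\tilde\ell_t\|_1.\tag{2}$$

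We bound the three sums for fixed $a$ and $b$, treating terms with $t\ge\sigma$ as zero. Each bound fails with probability at most $e^{-\Lambda}$.

First, $\langle\pi_t,\tilde\ell_t\rangle\in[0,2]$, and its conditional mean is at least
$$e_t-\sum_{j'}\frac{\eta\pi_t(j')}{\alpha_t\pi_t(j')+\eta}\ge e_t-2\eta B.$$
Lemma 4(1) gives $\sum_te_t\le\sum_t\langle\pi_t,\tilde\ell_t\rangle+2\eta BT+\sqrt{2T\Lambda}$.

Second, at most one slot is used per round, so $\eta\|\tilde\ell_t\|_1\in[0,1]$. Its conditional mean is at most $\eta B$. Lemma 4(1) gives $\sum_t\eta\|\tilde\ell_t\|_1\le\eta BT+\sqrt{T\Lambda/2}$.

Third, put $y=\eta/(\alpha_t\pi_t(j)+\eta)$. Since $e^x\le1+x+x^2$ on $[0,1]$,
$$\mathbb E_te^{\eta\tilde\ell_t(j)}\le1+\eta\ell_t(a_t(j))(1-y)(1+y)\le e^{\eta\ell_t(a_t(j))}.$$
Markov's inequality for the resulting supermartingale gives $\sum_t\tilde\ell_t(j)\le\sum_t\ell_t(a_t(j))+\Lambda/\eta$.

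Substituting these bounds in (2),
$$\sum_t\big(e_t-\ell_t(a_t(j))\big)\le\frac{3\Lambda}\eta+3\eta BT+3\sqrt{T\Lambda}\le\lambda.$$
An admitted arm keeps one slot $j\le K$ for the rest of the phase. A union bound over intervals and these slots finishes the proof. $\square$

## Appendix B: The Good Event

Fix a player and an arm $i$. For an integer $j\ge0$, define
$$X_t^{(j)}(i)=\sum_{\tau\le s<\min(t,\sigma)}\mathbf 1\{q_s(i)\ge q2^{-j}\}\;\ell_s(i)\Big(\frac{\mathbf 1\{i\text{ probed in round }s\}}{q_s(i)}-1\Big),$$
where terms with $q_s(i)=0$ are zero. This is a martingale. Its increments and their conditional variances are bounded by $2^j/q$.

Call a phase *good* if the following hold for all $\tau\le t\le T$.

- **(G1)** $Z_i\le\Lambda$ and $Y_i\le\Lambda$ for all arms $i$.
- **(G2)** At most $m$ arms have $g_t(i)\le5R$.
- **(G3)** At most $m$ of the numbers $\max_{\tau\le s\le t}w_s(i)$, $i\in[K]$, are within $5$ of their maximum.
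- **(G4)** The conclusion of Lemma 6 holds at time $t$.
- **(G5)** $|X_t^{(j)}(i)|\le2^j\varepsilon$ for all players, all arms and all $j$ with $2^j\le8T$.
- **(G6)** The conclusion of Lemma 7 holds for all players.

Write $\bar\ell_t=\mathbb E_t\ell_t(I_t^p)$, suppressing the player. Let $G$ be the event that all phases are good and that every player satisfies
$$\sum_{t=1}^T(\ell_t(I_t^p)-\bar\ell_t)\le\sqrt{T\Lambda}.\tag{3}$$

**Lemma 8.** $\mathbb P(G^c)\le\delta$.

*Proof.* Condition (G1) fails with probability at most $2Ke^{-\Lambda}$. For (G2), apply Lemma 5 to the numbers $-S_t(i)/R$. Their offsets are fixed because the adversary is oblivious. For (G3), condition on $Z$. This fixes every $c_s(i)$, so Lemma 5 applies with the perturbations $Y_i$.

Conditions (G4), (G5) and (G6) follow from Lemmas 6, 4(2) and 7. In (G5) there are at most $3T$ values of $j$. Thus a phase fails to be good with probability at most
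$$\big(2K+3T+6KMT^2+M(K+2)T^2\big)e^{-\Lambda}\le14KMT^2e^{-\Lambda}.$$
There are at most $T$ phases, and (3) fails for some player with probability at most $Me^{-\Lambda}$. The total is at most $15KMT^3e^{-\Lambda}\le\delta$. $\square$

From now on we work on $G$, and the arguments are deterministic. The choice of parameters gives
$$8\varepsilon+d+1\le R/100,\qquad1\le\lambda\le R/8,\qquad NqH=R.$$
By (G1), $U_t(i)\le H+\Lambda R+T\le2TH$.

Since $c_{t+1}(i)=\max\{0,\,c_t(i)+\ln(u_t(i)/u_{t+1}(i))\}$, the quantity $c_t(i)$ changes by at most $1/H$ per round. Hence
$$|w_t(i)-w_s(i)|\le\tfrac14\qquad\text{whenever }|t-s|\le d+1.\tag{4}$$

**Lemma 9.** *At every time $\tau\le t<\sigma$:*

- *(a) every arm has $w_t(i)\le\Lambda+\frac72$, and hence $U_t(i)\le8u_t(i)$;*
- *(b) every arm with $g_t(i)\le2R$ is in the pool in round $t$;*
- *(c) for every player and every arm it watches, $|\widehat g_t(i)-g_t(i)|\le\dfrac{R}{5H}\,u_t(i)$.*

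*Proof.* We first record some consequences of (c). Suppose it holds at all times up to $s$, and put $\rho=R/(5H)=1/(100\Lambda^2)$. Every estimate $\widehat u$ computed so far lies between $(1-\rho)u$ and $(1+\rho)u$. So for every watched arm,
$$u_s(i)/2\le\widehat U_s(i)\le2U_s(i).\tag{5}$$
The error in (c) equals $R/5+\rho g_s(i)$, which gives
$$g_s(i)\le\tfrac52R\ \Longrightarrow\ \widehat g_s(i)\le3R\ \Longrightarrow\ g_s(i)\le4R.\tag{6}$$
The owner of $i$ has watched it since time $\tau$. For the owner, therefore,
$$|\widehat w_s(i)-w_s(i)|\le\Lambda\ln\frac{1+\rho}{1-\rho}\le\tfrac14.\tag{7}$$

We now use induction on $t$, assuming the lemma at all earlier times.

(a) If $t-d<\tau$, then (G1) and (4) give $w_t(i)\le\Lambda+\frac14$. Otherwise no STOP was announced in this phase by time $t-d$, because $t<\sigma$. So $\widehat w_{t-d}(i)<\Lambda+3$, and (7) and (4) give $w_t(i)\le\Lambda+\frac72$. Since $Y_i\ge0$, it follows that $c_t(i)\le2$ and $U_t(i)\le8u_t(i)$.

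(b) Suppose $g_t(i)\le2R$. If $t-d<\tau$, then $g_\tau(i)\le2R+d\le3R$. Hence $Z_i\ge\max_{i'}Z_{i'}-3\ge z-3$, and $i$ was nominated in the set-up. Otherwise $g_{t-d}(i)\le\frac52R$, and by (6) the arm was nominated by time $t-d$.

(c) Consider a player who watches $i$. Let $j$ be the least integer with $2^j\ge2U_t(i)/H$. Then $2^j\le4U_t(i)/H\le8T$. By (5), in each earlier round in which any player watched $i$, that player had $q_s(i)\ge q2^{-j}$. So the sampling error that any player has accumulated on arm $i$ by a time $t'\le t$ equals its $X_{t'}^{(j)}(i)$. By (G5), this is at most $4\varepsilon U_t(i)/H$ in absolute value.

The error in $\widehat S_t(i)$ has at most four parts: the owner's sampling error at nomination, the rounding, the loss of the $d$ rounds during which the nomination travelled, and the player's own sampling error. Using (a),
$$|\widehat S_t(i)-S_t(i)|\le(8\varepsilon+d+1)\frac{U_t(i)}H\le0.08\,R\,\frac{u_t(i)}H\le0.08\,(R+g_t(i)).\tag{8}$$
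Thus every watched arm has $\widehat S_t(i)\ge V_t-0.08R$. By (b), a leader is watched, and its estimate is at most $V_t+0.08R$. Hence $|\widehat V_t-V_t|\le0.08R$. Together with (8) and $u_t(i)\ge H$, this gives $|\widehat g_t(i)-g_t(i)|\le0.16Ru_t(i)/H$. $\square$

In particular, (5), (6) and (7) hold at all times $\tau\le s<\sigma$.

**Lemma 10.** *In each phase, at most $m$ arms trigger the recovery rule or a STOP. Every other nominated arm belongs to $A_{\sigma-1}(4)$. The phase contains at most $B+3m$ announcements.*

*Proof.* An arm nominated in the set-up has $g_\tau(i)<4R$. By (G2) there are at most $m\le B$ such arms, so $\sigma>\tau$.

By (7), an arm that triggers the recovery rule or a STOP has $\max_{\tau\le s<\sigma}w_s(i)\ge\Lambda+\frac34$. By Lemma 9(a), this maximum is at most $\Lambda+\frac72$ for every arm. Condition (G3) at time $\sigma-1$ now gives the first claim.

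Every other nominated arm was nominated in the set-up or by the gap rule. In the latter case, (6) shows that its gap was at most $4R$ when it was nominated. This gives the second claim.

All nominations made by time $\sigma-1-d$ were admitted, so there are at most $B$ of them. An arm nominated later by the gap rule has $g_{\sigma-1}(i)\le4R+d\le5R$, and (G2) allows at most $m$ such arms. The recovery rule and the STOPs add at most $m$ announcements each. $\square$

## Appendix C: Regret Analysis for `mPool`

Fix a player and a phase, and write $x_t=e_t-v_t$. By (G6) and (1), if arm $i$ is in the pool in round $a$ and $a<b\le\sigma$, then
$$\sum_{t=a}^{b-1}x_t\le\lambda+g_b(i)-g_a(i).\tag{9}$$
By (G6) and Lemma 9(b), Lemma 1 applies. Hence
$$\sum_{t=a}^{b-1}x_t\le\lambda\qquad\text{for all }\tau\le a\le b\le\sigma.\tag{10}$$

The main step is to show that a phase closes only after every player has made a large gain.

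**Lemma 11.** *If the phase closes, then $\sum_{t=\tau}^{\sigma-1}x_t\le-16\Lambda R$.*

*Proof.* **Case 1: some arm $i$ causes a STOP at a time $b<\sigma$.** By (7), $w_b(i)\ge\Lambda+\frac{11}4$. Let $s$ be the first time with $w_s(i)\ge\Lambda+\frac54$. By (G1), $s>\tau$, and by (7) the arm is nominated by time $s$.

By (4), $w_t(i)<\Lambda+\frac32$ at all times $t\le s+d$. Hence $s+d<b$, the arm is in the pool from round $s+d$ on, and
$$c_b(i)-c_{s+d}(i)\ge1/\Lambda .$$

We claim that $\ln(u_a(i)/u_b(i))\ge1/\Lambda$ for some $a\in[s+d,b)$. If $U_b(i)=U_{s+d}(i)$, take $a=s+d$; the logarithm then equals $c_b(i)-c_{s+d}(i)$. Otherwise take a time $a>s+d$ with $u_a(i)=U_b(i)$. The logarithm then equals $c_b(i)\ge1/\Lambda$, which also forces $a<b$.

It follows that $g_a(i)-g_b(i)\ge H/\Lambda=20\Lambda R$. Apply (9) on $[a,b)$ and (10) on the two remaining intervals. The total is at most $3\lambda-20\Lambda R\le-16\Lambda R$.

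**Case 2: more than $B$ arms are nominated.** Lemma 10 gives $|A_{\sigma-1}(4)|\ge B-m\ge256\Lambda$. Put $n=32\Lambda$. By (G4),
$$|A_{\sigma-1}(1)|\ge(B-m)/64\ge n(m+1).$$
Order the arms of $A_{\sigma-1}(1)$ by the first time at which their gap is at most $R$. Split the first $n(m+1)$ of them into $n$ consecutive batches of $m+1$ arms. Let $t_0=\tau$, and let $t_h$ be the latest of these first times in batch $h$. Every arm of batch $h$ then has gap at most $R$ at some time in $[t_{h-1},t_h]$.

By (G2), some arm $i$ of batch $h$ has gap greater than $2R$ at time $t_{h-1}$. Choose $b\in(t_{h-1},t_h]$ with $g_b(i)\le R$. Let $a$ be the smallest time such that the gap of $i$ is at most $2R$ throughout $[a,b]$. Then $a>t_{h-1}$ and $g_a(i)>2R-1$, so $a<b$. By Lemma 9(b), arm $i$ is in the pool in round $a$, and (9) gives
$$\sum_{t=a}^{b-1}x_t\le\lambda-R+1.$$

The $n$ intervals obtained in this way are disjoint. The rest of $[\tau,\sigma)$ consists of at most $n+1$ intervals, to which we apply (10). The total is at most
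$$n(3\lambda+1-R)\le-nR/2=-16\Lambda R.\qquad\square$$

It remains to account for the cost of probing.

**Lemma 12.** *For every arm $i^*$, the sum of $\bar\ell_t-\ell_t(i^*)$ over a phase, including its set-up, is at most $4\Lambda R$. If the phase closes, the sum is at most $-4\Lambda R$.*

*Proof.* For $\tau\le t<\sigma$ we have $\bar\ell_t=\sum_iq_t(i)\ell_t(i)+\alpha_te_t$. By (1),
$$\bar\ell_t-\ell_t(i^*)=\big(v_t-\ell_t(i^*)\big)+\sum_iq_t(i)\big(g_{t+1}(i)-g_t(i)\big)+\alpha_tx_t.\tag{11}$$
We sum each of the three terms over $[\tau,\sigma)$.

*The first term* sums to $g_\tau(i^*)-g_\sigma(i^*)$, which is at most $\Lambda R$ by (G1).

*The second term.* Fix an arm watched from round $a$ on, and omit it from the notation. The sequence $q_t$ is nonincreasing on $[a,\sigma)$. For $a<t\le\sigma$, (5) gives
$$g_t\le u_{t-1}\le2\widehat U_{t-1}=2qH/q_{t-1}.$$
Summation by parts yields
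$$\begin{aligned}\sum_{t=a}^{\sigma-1}q_t(g_{t+1}-g_t)&\le q_{\sigma-1}g_\sigma+\sum_{t=a+1}^{\sigma-1}(q_{t-1}-q_t)g_t\\&\le2qH\Big(1+\sum_{t=a+1}^{\sigma-1}\frac{q_{t-1}-q_t}{q_{t-1}}\Big)\\&\le2qH\Big(1+\ln\frac{q_a}{q_{\sigma-1}}\Big).\end{aligned}$$
Since $H\le\widehat U_t\le4TH$, this is at most $2qH(1+\ln(4T))\le2qH\Lambda$. At most $N$ arms are watched, so the second term sums to at most $2\Lambda R$.

*The third term.* Let $W$ be the set of arms that the player watches at some point in the phase, and put $\theta=1-|W|q\in[\frac12,1]$. Then
$$\alpha_t=\theta+\sum_{i\in W}\int_0^q\mathbf 1\{q_t(i)<y\}\,dy .$$
The rate $q_t(i)$ is zero until $i$ is watched and is nonincreasing afterwards. So the set $\{t\in[\tau,\sigma):q_t(i)<y\}$ is a union of at most two intervals. By (10),
$$\sum_t\alpha_tx_t\le\theta\sum_tx_t+2|W|q\lambda\le\theta\sum_tx_t+\lambda .$$

The set-up contributes at most $2d$. The sum over the whole phase is therefore at most
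$$2d+3\Lambda R+\lambda+\theta\sum_{t=\tau}^{\sigma-1}x_t .$$
By (10), the last term is at most $\lambda$. If the phase closes, it is at most $-8\Lambda R$ by Lemma 11. Both claims follow from $2d+2\lambda\le R$. $\square$

**Proof of Theorem 2.** By Lemma 8, it suffices to work on $G$. Let phases $0,\dots,f-1$ be the ones that close. The remaining rounds form phase $f$. If they are instead at most $2d$ silent rounds, the first bound of Lemma 12 holds for them trivially.

By Lemma 12, for every player and every arm $i^*$,
$$\sum_{t=1}^T\big(\bar\ell_t-\ell_t(i^*)\big)\le4\Lambda R_0\Big(2^f-\sum_{j=0}^{f-1}2^j\Big)=4\Lambda R_0 .$$
Together with (3), this gives $\mathrm{Reg}_T^p\le4\Lambda R_0+\sqrt{T\Lambda}$.

Now $\varepsilon=\sqrt{40\Lambda^3NT}+20\Lambda^3N$ and $N=\Theta(K/M+\Lambda^2)$. If $\Lambda^3N\le T$, then $R_0=O(\sqrt{\Lambda^3NT}+d)$, which gives the stated regret bound. Otherwise $\Lambda^{5/2}\sqrt{NT}\ge T$, and the bound is trivial.

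For the communication, note that $x_t\ge-1$. By Lemma 11, a phase that closes has $16\Lambda R\le T$. Hence there are at most $1+\log_2T$ phases, and every scale is at most $\max\{R_0,T\}$.

By Lemma 10, each phase has $O(\Lambda^2)$ announcements. It also has one computation of the integer $z\le\Lambda$. An announcement contains a time and either the symbol STOP or an arm with a rounded score. By (G1) and (8), the score is bounded in absolute value by a polynomial in $K$, $M$, $T$ and $\Lambda$. So each announcement has $O(\Lambda)$ bits, and each tree edge carries $O(\Lambda^3\log T)$ bits in total. $\square$
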